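\documentclass[10pt]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\Zz}{{\mathbb Z}}
\newcommand{\cc}{{\mathcal C}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\fp}{{\mathfrak p}}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\lcm}{lcm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}


\begin{document}

\title{Generalised bent functions and their codebooks\\ when a prime divides the length exactly once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Codebooks derived from generalised bent functions are usually limited by the smallest prime factor of their length. This paper shows that several such limits cannot be removed. We prove that if a prime $p$ divides the order of an abelian group $G$ exactly once, then a bent function $G\to\Zz_h$ can exist only if $p\mid h$, and only if $4\mid h$ when $p=2$. No self-conjugacy or class number hypothesis is needed. Consequently, a generalised bent function $\Zz_Q\to\Zz_Q$ exists if and only if $Q\not\equiv2\pmod4$, which settles the one-variable case of the problem of Kumar, Scholtz and Welch. Mow's conjecture on the alphabets of perfect sequences follows for all squarefree lengths. For lengths $K\equiv2\pmod 4$ and $8\nmid h$, we show that a codebook derived from functions with bent differences has at most $3K$ codewords, which is sharp. Finally, no two perfect sequences over the $h$-th roots of unity have optimal cross-correlation if their length is $2$ modulo $4$, or if it is $4$ modulo $8$ and $4\nmid h$.

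{\bf Keywords}: codebook, generalised bent function, perfect sequence, Welch bound, relative difference set.
\end{abstract}

\section{Introduction}

A list $\cc=(\mathbf c_0,\dots,\mathbf c_{N-1})$ of unit vectors in $\mathbb C^K$ is called an $(N,K)$ codebook. The interference between its codewords is measured by
$$
I_{\max}(\cc)=\max_{i\neq j}|\mathbf c_i\mathbf c_j^H|,
$$
which is bounded below by the Welch bound \cite{Welch}. A standard way to approach this bound is to take many functions whose pairwise differences are bent \cite{ZDL,Heng}. Wang, Yan, Wu and Zhao \cite{WYWZ} used $p_{\min}$ such functions on $\Zz_Q^2$, where $p_{\min}$ is the smallest prime factor of $Q$. Their codebooks become asymptotically optimal as $p_{\min}\to\infty$. The smallest prime factor also limits the classical families of perfect sequences \cite{Sarwate}. This raises the question of which restrictions a small prime imposes on \emph{all} bent functions.

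The question already arises for a single function. In 1985, Kumar, Scholtz and Welch \cite{Kumar} constructed generalised bent functions $\Zz_Q^t\to\Zz_Q$ except when $t$ is odd and $Q\equiv2\pmod4$. In the excluded case they proved nonexistence when $2$ is self-conjugate modulo $Q/2$, that is, when some power of $2$ is $-1$ modulo $Q/2$. Further classes of moduli were treated in \cite{Pei,AGI,Feng}. For $t=1$, Leung and Schmidt \cite{LS} excluded every $Q$ that is twice an odd prime power. Mow \cite{Mow} conjectured the smallest alphabet of a perfect sequence of each length, and Duc and Schmidt \cite{DS} determined the possible alphabets for prime power lengths. The binary case is the circulant Hadamard conjecture, for which see \cite{OAI}.

Most nonexistence proofs in this area follow Turyn's method \cite{Turyn} and study the cyclotomic integers $\alpha$ with a given value of $\alpha\ov\alpha$. These are hard to describe when the length has many prime factors. Our proofs do not describe them. We apply Parseval's identity on a subgroup of order prime to $p$ and reduce it modulo a single prime ideal above $p$.

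The objective of this paper is to derive two obstructions in this way.
\begin{enumerate}[(1)]
\item The first restricts the alphabet of a bent function at every prime that divides the group order exactly once. It completes the case $t=1$ above and proves Mow's conjecture for squarefree lengths. It also restricts abelian semiregular relative difference sets.
\item The second restricts the number of bent functions in a codebook. At the prime $2$ it is an analogue of the parity obstruction to complete mappings \cite{HP}. For the alphabet $\{\pm1,\pm i\}$, the bound in Theorem \ref{thm:code} was proved by Best and Kharaghani \cite{BK}, without any group structure.
\end{enumerate}
Table \ref{tab1} compares our results with earlier ones. The recent preprints \cite{GBF26,PSF26} also study generalised bent functions and the size of perfect sequence families. We use nothing from them and have not compared their theorems with ours in detail, so we claim no priority for any case that they contain.

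\begin{table}[!htbp]
\caption{\small Nonexistence results for bent functions and their families}
\label{tab1}
\centering\small
\begin{tabular}{|l|l|l|}
\hline
References & Result & Constraints\\ \hline
\cite{Kumar} & no bent function $\Zz_{2m}\to\Zz_{2m}$ & $m$ odd, $2$ self-conjugate modulo $m$\\ \hline
\cite{LS} & no bent function $\Zz_{2m}\to\Zz_{2m}$ & $m$ an odd prime power\\ \hline
Theorem \ref{thm:class} & no bent function $\Zz_{2m}\to\Zz_{2m}$ & $m$ odd\\ \hline
\cite{DS} & all alphabets for $\Zz_n$ determined & $n$ a prime power\\ \hline
Theorem \ref{thm:class} & all alphabets for $\Zz_n$ determined & $n$ squarefree\\ \hline
\cite{BK} & at most $3$ unbiased bases & $n\equiv2\pmod4$, $h=4$\\ \hline
Theorem \ref{thm:code} & at most $3$ bases from bent functions & $n\equiv2\pmod4$, $8\nmid h$\\ \hline
Theorem \ref{thm:sar} & no optimal pair of perfect sequences & $n\equiv2\pmod4$, any $h$\\ \hline
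Theorem \ref{thm:sar} & no optimal pair of perfect sequences & $n\equiv4\pmod8$, $4\nmid h$\\ \hline
\end{tabular}
\end{table}

Section 2 fixes the notation and collects some standard facts. Sections 3 and 4 prove the two obstructions and their consequences. Section 5 lists what remains unsettled.

\section{Preliminaries}

Throughout, $G$ is an abelian group of order $n>1$ with character group $\widehat G$, and $\xi_h=e^{2\pi i/h}$. We write $p^b\,\|\,w$ if $p^b$ is the exact power of the prime $p$ dividing $w$. We need the following standard fact about cyclotomic fields.

\begin{lem}[\cite{Wash}]\label{lem:ram}
Let $p^b\,\|\,w$ with $b\geq0$. Every prime ideal $\fp$ of $\Zz[\xi_w]$ above $p$ has ramification index $\varphi(p^b)$. In particular, $p\notin\fp^2$ if $p\nmid w$, or if $p=2$ and $4\nmid w$.
\end{lem}

\begin{lem}[\cite{Welch}]\label{lem:welch}
Every $(N,K)$ codebook with $N>K$ satisfies
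$$
I_{\max}(\cc)\geq I_W=\sqrt{\frac{N-K}{(N-1)K}}.
$$
\end{lem}

The Fourier coefficients of a function $f:G\to\Zz_h$ are
$$
F_f(\chi)=\sum_{x\in G}\xi_h^{f(x)}\chi(x),\qquad \chi\in\widehat G.
$$
We call $f$ \emph{bent} if $|F_f(\chi)|^2=n$ for all $\chi$. Equivalently, $\sum_x\xi_h^{f(x+\tau)-f(x)}=0$ for all $\tau\neq0$. For $G=\Zz_Q^t$ and $h=Q$ these are the generalised bent functions. For $G=\Zz_n$ the sequence $(\xi_h^{f(x)})_x$ is called \emph{perfect}.

\begin{lem}[\cite{Kumar}]\label{lem:ksw}
If $Q\not\equiv2\pmod4$, then there is a bent function $\Zz_Q\to\Zz_Q$.
\end{lem}

Let $\cB$ be a nonempty set of functions $G\to\Zz_h$. Let $\cc(\cB)$ be the $((|\cB|+1)n,n)$ codebook consisting of the standard basis of $\mathbb C^n$ and the vectors
$$
\mathbf c_{f,\chi}=\frac1{\sqrt n}\left(\xi_h^{f(x)}\chi(x)\right)_{x\in G},\qquad f\in\cB,\ \chi\in\widehat G.
$$
We have $\mathbf c_{f,\chi}\mathbf c_{g,\psi}^H=F_{f-g}(\chi\ov\psi)/n$ and $\sum_\chi|F_{f-g}(\chi)|^2=n^2$. Hence $I_{\max}(\cc(\cB))=1/\sqrt n$ if and only if $f-g$ is bent for all distinct $f,g\in\cB$. In this case we call $\cB$ a \emph{bent set}, and $\cc(\cB)$ is a union of $|\cB|+1$ mutually unbiased bases. With identity permutations, the first construction of \cite{WYWZ} comes from the bent set $\{ax_1x_2:0\leq a<p_{\min}\}$ on $\Zz_Q^2$.

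Next we introduce a partial Fourier transform. Fix a prime $p\mid n$ and write $G=P\times M$, where $P$ is the Sylow $p$-subgroup. Put $m=|M|$ and $w=\lcm(h,m)$. For $f:G\to\Zz_h$, $\chi\in\widehat M$ and $y\in P$, define
$$
s_\chi(y)=\sum_{x\in M}\xi_h^{f(y,x)}\chi(x),\qquad S_\chi=\sum_{y\in P}s_\chi(y)[y]\in\Zz[\xi_w][P].
$$
For an element $S=\sum s(y)[y]$ of this group ring, put $S^*=\sum\ov{s(y)}[-y]$.

\begin{lem}\label{lem:partial}
If $f$ is bent, then $S_\chi S_\chi^*=n$ for every $\chi\in\widehat M$. Moreover, for every $y\in P$,
\begin{equation}\label{eq:pars}
\sum_{\chi\in\widehat M}s_\chi(y)\ov{s_\chi(y)}=m^2.
\end{equation}
\end{lem}
\begin{proof}
Each $\psi\in\widehat P$ maps $S_\chi S_\chi^*$ to $|F_f(\psi\chi)|^2=n$, and an element of $\mathbb C[P]$ is determined by its character values. Equation \eqref{eq:pars} is Parseval's identity on $M$.
\end{proof}

\section{The first obstruction: the alphabet of a bent function}

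In this section we show that some Fourier coefficient of a bent function shares a prescribed prime factor with its complex conjugate. The prime ideal $\fp$ below need not be stable under conjugation, so a number and its conjugate are always reduced separately.

\begin{lem}\label{lem:key}
Let $P$ be an abelian $p$-group, and let $\fp$ be a prime ideal of $\Zz[\xi_w]$ above $p$. Suppose that $S=\sum s(y)[y]\in\Zz[\xi_w][P]$ satisfies $SS^*=n$ with $p\mid n$, and put $\alpha=\sum s(y)$. If $s(y)\ov{s(y)}\notin\fp$ for some $y$, then $\alpha\in\fp$ and $\ov\alpha\in\fp$. In particular, $n\in\fp^2$.
\end{lem}
\begin{proof}
Let $e=|P|$. Modulo $\fp$ the group ring is commutative of characteristic $p$, and $[z]^e=1$ for all $z\in P$. Therefore $S^e\equiv\alpha^e$ and $(S^*)^e\equiv\ov\alpha^{\,e}$. It follows that
$$
\alpha^eS^*\equiv S^eS^*=nS^{e-1}\equiv0,\qquad \ov\alpha^{\,e}S\equiv n(S^*)^{e-1}\equiv0\pmod\fp.
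$$
Comparing coefficients, we see that $\alpha^e\,\ov{s(y)}$ and $\ov\alpha^{\,e}s(y)$ lie in $\fp$. Neither $s(y)$ nor $\ov{s(y)}$ lies in $\fp$, so $\alpha$ and $\ov\alpha$ do. Finally, the trivial character of $P$ gives $n=\alpha\ov\alpha$.
\end{proof}

\begin{thm}\label{thm:main}
Let $f:G\to\Zz_h$ be bent, let $p$ be a prime factor of $n$, and let $w$ be as in Section 2.
\begin{enumerate}[(1)]
\item For every prime ideal $\fp$ of $\Zz[\xi_w]$ above $p$, there is a character $\chi$ of $G$, of order prime to $p$, such that both $F_f(\chi)$ and $\ov{F_f(\chi)}$ lie in $\fp$.
\item If $p\,\|\,n$, then $p\mid h$. If $2\,\|\,n$, then $4\mid h$.
\end{enumerate}
\end{thm}
\begin{proof}
(1) Since $p\nmid m$, the right side of \eqref{eq:pars} is not in $\fp$. Hence $s_\chi(0)\ov{s_\chi(0)}\notin\fp$ for some $\chi\in\widehat M$. Extend $\chi$ trivially to $P$. The sum of the coefficients of $S_\chi$ is then $F_f(\chi)$, and Lemma \ref{lem:key} applies.

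(2) By (1) we have $n\in\fp^2$. If $p\,\|\,n$, this gives $p\in\fp^2$. Since $w$ and $h$ contain the same power of $p$, the claim follows from Lemma \ref{lem:ram}.
\end{proof}

The hypothesis $p\,\|\,n$ cannot be weakened to $p\mid n$: a Hadamard difference set in $\Zz_6^2$ \cite{Turyn} gives a bent function with $n=36$ and $h=2$.

The next theorem gives two complete existence criteria.

\begin{thm}\label{thm:class}
\begin{enumerate}[(1)]
\item For $Q>1$, a generalised bent function $\Zz_Q\to\Zz_Q$ exists if and only if $Q\not\equiv2\pmod4$.
\item Let $n>1$ be squarefree. Put $n'=n$ if $n$ is odd and $n'=2n$ if $n$ is even. A perfect sequence of length $n$ over the $h$-th roots of unity exists if and only if $n'\mid h$.
\end{enumerate}
\end{thm}
\begin{proof}
Necessity in both parts follows from Theorem \ref{thm:main}(2). Sufficiency in (1) is Lemma \ref{lem:ksw}. In (2), the classical function $f(x)=(h/n')x^2$ is well defined on $\Zz_n$. It is bent because $\sum_{x\in\Zz_n}\xi_{n'}^{2\tau x}=0$ for every nonzero $\tau\in\Zz_n$.
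\end{proof}

Part (2) contains Mow's conjecture for squarefree lengths, which predicts the smallest alphabet size $n'$. Part (1) cannot be obtained from the equation $\alpha\ov\alpha=Q$ alone. For example, let $Q=2m$ with $m$ odd and $7\mid m$. The product of $(1+\sqrt{-7})/2$ and the quadratic Gauss sum modulo $m$ solves that equation in $\Zz[\xi_Q]$.

The bent sets of \cite{WYWZ} displayed in Section 2 consist of multiples of one function. In one variable and for a squarefree modulus, no choice of that function gives more than $p_{\min}$ multiples.

\begin{thm}\label{thm:mult}
Suppose that $p\,\|\,n$ and $p^2\nmid h$. A bent set consisting of integer multiples of a single function $f:G\to\Zz_h$ has at most $p$ elements. In particular, if $Q>1$ is odd and squarefree, the largest size of such a set of functions $\Zz_Q\to\Zz_Q$ is exactly $p_{\min}$.
\end{thm}
\begin{proof}
Among $p+1$ multiples there are $af$ and $bf$ with $a\equiv b\pmod p$. The values of $\xi_h^{(a-b)f}$ have order dividing $h/\gcd(h,p)$, which is prime to $p$. By Theorem \ref{thm:main}(2), $(a-b)f$ is not bent. For odd squarefree $Q$, the set $\{ax^2:0\leq a<p_{\min}\}$ attains the bound.
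\end{proof}

Codebooks are also built from relative difference sets. Let $\Gamma$ be an abelian group of order $nu$ with $n>1$, and let $U$ be a subgroup of order $u$. An $n$-subset $R$ of $\Gamma$ is a \emph{semiregular $(n,u,n,n/u)$ relative difference set} if its nonzero differences avoid $U$ and cover each element of $\Gamma\setminus U$ exactly $n/u$ times. Then $u\mid n$, the set $R$ is a transversal of $U$, and $|\chi(R)|^2=n$ for each character $\chi$ that is nontrivial on $U$ (see \cite[Proposition 1.1]{FX}).

\begin{thm}\label{thm:rds}
Suppose that an abelian semiregular $(n,u,n,n/u)$ relative difference set with $u>1$ exists, and that $p\,\|\,n$. Then $u=p$. In particular, if $n>1$ is squarefree, then $n=u$ is a prime.
\end{thm}
\begin{proof}
Write $\Gamma=P\times\Gamma'$, where $P$ is the Sylow $p$-subgroup, and put $U'=U\cap\Gamma'$. Then $m=|\Gamma'/U'|=n/p$ is prime to $p$. Suppose that $U'\neq\{0\}$, and let $\mathcal X$ be the set of the $m$ extensions to $\Gamma'$ of a fixed nontrivial character of $U'$.

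For $y\in P$, put $R_y=\{x\in\Gamma':(y,x)\in R\}$. The subgroup $(U\cap P)\times\Gamma'$ is a union of $m$ cosets of $U$, so it contains $m$ elements of $R$. Hence $p\nmid|R_y|$ for some $y$. The elements of $R_y$ lie in distinct cosets of $U'$, so
$$
\sum_{\chi\in\mathcal X}\chi(R_y)\ov{\chi(R_y)}=m|R_y|\not\equiv0\pmod p.
$$
Let $\fp$ be a prime ideal of $\Zz[\xi_{|\Gamma'|}]$ above $p$, and choose $\chi\in\mathcal X$ whose term is not in $\fp$. Every character value of $S=\sum_{z\in P}\chi(R_z)[z]$ has modulus $\sqrt n$, so $SS^*=n$. Lemma \ref{lem:key} gives $n\in\fp^2$, contradicting Lemma \ref{lem:ram}. Thus $U$ is a $p$-group, and $u\mid n$ gives $u=p$.
\end{proof}

Cases of Theorem \ref{thm:rds} in which $n$ has two or three prime factors appear in \cite{Ma,LMT,FX}.

\section{The second obstruction: the size of a codebook}

In this section we allow alphabets for which bent functions exist, and we bound the number that can be used together. We first treat the codebooks $\cc(\cB)$, and then codebooks made of cyclic shifts.

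\begin{thm}\label{thm:parity}
Let $n\equiv2\pmod4$ and $h\equiv4\pmod8$. If $f:G\to\Zz_h$ is bent, then the number $\nu(f)$ of points at which $f$ takes an odd value is odd.
\end{thm}
\begin{proof}
Use the notation of Section 2 with $p=2$, so that $P=\Zz_2$, $n=2m$ and $w=4w_0$ with $w_0$ odd. Put $\mathcal O=\Zz[\xi_{w_0}]$. Then $\Zz[\xi_w]=\mathcal O\oplus i\mathcal O$, and we define an $\mathcal O$-linear map $D$ by $D(b+ic)=ic$ for $b,c\in\mathcal O$. Note that $D(\xi_h^a)$ equals $\xi_h^a$ for odd $a$ and $0$ for even $a$.

Let $\fp$ be a prime ideal of $\Zz[\xi_w]$ above $2$, with valuation $v$, and put $\fp_0=\fp\cap\mathcal O$. By Lemma \ref{lem:ram}, we have $v(2)=2$, $v(1\pm i)=1$ and $\fp^2=\fp_0\oplus i\fp_0$. In particular, $D(\fp^2)\subseteq\fp^2$.

For $\chi\in\widehat M$, write $X=s_\chi(0)$ and $Y=s_\chi(1)$, and put
$$
T_\chi=D(X)\ov X+D(Y)\ov Y.
$$
The characters of $M$ take values in $\mathcal O$, so $D$ commutes with the Fourier transform on $M$. Parseval's identity gives
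\begin{equation}\label{eq:T}
\sum_{\chi\in\widehat M}T_\chi=m\sum_{x\in G}D\bigl(\xi_h^{f(x)}\bigr)\xi_h^{-f(x)}=m\,\nu(f).
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
T_\chi^2\equiv X\ov X\pmod\fp.
\end{equation}
Put $\alpha=X+Y$. From $S_\chi S_\chi^*=2m$ we get $\alpha\ov\alpha=2m$ and $X\ov Y+\ov XY=0$. Substituting $Y=\alpha-X$, we obtain
\begin{align}
X\ov\alpha+\ov X\alpha&=2X\ov X,\label{eq:rel}\\
T_\chi&\equiv D(\alpha)\ov\alpha+D(\alpha)\ov X+D(X)\ov\alpha\pmod 2.\label{eq:Tmod}
\end{align}
Since $v(\alpha)+v(\ov\alpha)=2$, there are three cases.

(1) If $v(\alpha)=0$, then $\ov\alpha\in\fp^2$, and \eqref{eq:rel} gives $\ov X\in\fp^2$. By \eqref{eq:Tmod}, both sides of \eqref{eq:claim} lie in $\fp$.

(2) If $v(\ov\alpha)=0$, then $\alpha\in\fp^2$, and \eqref{eq:rel} gives $X\in\fp^2$. Hence $D(\alpha)$ and $D(X)$ lie in $\fp^2$, and again both sides of \eqref{eq:claim} lie in $\fp$.

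(3) If $v(\alpha)=v(\ov\alpha)=1$, write $\alpha=b+ic$ with $b,c\in\mathcal O$. Then
$$
\alpha=(b-c)+(1+i)c,\qquad \ov\alpha=(\ov b-\ov c)+(1-i)\ov c.
$$
Thus $b-c$ and $\ov b-\ov c$ lie in $\fp_0\subseteq\fp^2$, so $\alpha\equiv(1+i)c$ and $\ov\alpha\equiv(1-i)\ov c$ modulo $\fp^2$. Reading $\alpha\ov\alpha=2m$ modulo $\fp^3$ gives $c\ov c\equiv1\pmod\fp$. Reading \eqref{eq:rel} modulo $\fp^2$ gives $\ov cX\equiv c\ov X\pmod\fp$. By \eqref{eq:Tmod}, $T_\chi\equiv c\ov X\pmod\fp$. Therefore
$$
T_\chi^2\equiv(c\ov X)(\ov cX)\equiv X\ov X\pmod\fp.
$$

This proves \eqref{eq:claim}. Squaring is additive modulo $\fp$, so \eqref{eq:T}, \eqref{eq:claim} and \eqref{eq:pars} yield
$$
m^2\nu(f)^2\equiv\sum_\chi T_\chi^2\equiv\sum_\chi s_\chi(0)\ov{s_\chi(0)}=m^2\pmod\fp.
$$
Hence $\nu(f)$ is odd.
\end{proof}

The next theorem shows that, for these parameters, $p_{\min}+1=3$ bases cannot be exceeded.

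\begin{thm}\label{thm:code}
Let $n\equiv2\pmod4$ and $8\nmid h$. Every bent set $\cB$ of functions $G\to\Zz_h$ has at most two elements. Hence $\cc(\cB)$ has at most $3n$ codewords, and
$$
\frac{I_{\max}(\cc(\cB))}{I_W}\geq\sqrt{\frac32-\frac1{2n}}.
$$
These bounds are attained if $h$ is divisible by twice the exponent of $G$.
\end{thm}
\begin{proof}
By embedding $\Zz_h$ in $\Zz_{\lcm(h,4)}$, we may assume that $h\equiv4\pmod8$. Suppose that $f_1,f_2,f_3\in\cB$ are distinct. At each point, an even number of the functions $f_1-f_2$, $f_2-f_3$, $f_3-f_1$ take an odd value. So
$$
\nu(f_1-f_2)+\nu(f_2-f_3)+\nu(f_3-f_1)
$$
is even, which contradicts Theorem \ref{thm:parity}. Thus $k=|\cB|\leq2$. By Lemma \ref{lem:welch}, the square of the ratio is $1+(n-1)/(kn)$, which gives the inequality.

For the last claim, write $G=\Zz_2\times\prod_j\Zz_{n_j}$ with all $n_j$ odd. The function $f=(h/4)x_0^2+\sum_j(h/n_j)x_j^2$ is a sum of bent functions in separate variables. So it is bent, and $\{0,f\}$ is a bent set.
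\end{proof}

In particular, no sequence of these codebooks is asymptotically optimal. Table \ref{tab2} gives some examples for $G=\Zz_K$, where $h=2K$ is the smallest alphabet allowed by Theorem \ref{thm:class}.

\begin{table}[!htbp]
\caption{\small The largest codebooks from bent sets of functions $\Zz_K\to\Zz_h$}
\label{tab2}
\centering
\begin{tabular}{|l|l|l|l|}
\hline
$K$ & $h$ & $N$ & $I_W/I_{\max}$\\ \hline
6 & 12 & 18 & 0.8402\\ \hline
30 & 60 & 90 & 0.8211\\ \hline
210 & 420 & 630 & 0.8171\\ \hline
2310 & 4620 & 6930 & 0.8166\\ \hline
\end{tabular}
\end{table}

We now turn to cyclic shifts. The cross-correlation of two bent functions $f,g:\Zz_n\to\Zz_h$ is
$$
C_{f,g}(\tau)=\sum_{x\in\Zz_n}\xi_h^{f(x+\tau)-g(x)}.
$$
Its Fourier transform is $F_f\ov{F_g}$, so $\sum_\tau|C_{f,g}(\tau)|^2=n^2$. This gives the Sarwate bound $\max_\tau|C_{f,g}(\tau)|\geq\sqrt n$ \cite{Sarwate}. We call a family of perfect sequences \emph{optimal} if every pair attains this bound, that is, if $|C_{f,g}(\tau)|=\sqrt n$ for all $\tau$ and all distinct members $f,g$. The normalised shifts of an optimal family of size $k$, together with the standard basis, form a $((k+1)n,n)$ codebook with $I_{\max}=1/\sqrt n$. Quadratic functions give $k=p_{\min}-1$.

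We need to compare neighbouring Fourier coefficients. We recall a local comparison of this kind from the proof in \cite{OAI}. The version needed here is proved in full.

\begin{lem}\label{lem:near}
Assume one of the following.
\begin{enumerate}[(a)]
\item $p=2$ and $2\,\|\,n$.
\item $p=2$, $4\,\|\,n$ and $4\nmid h$.
\item $p=3$, $3\,\|\,n$ and $9\nmid h$.
\end{enumerate}
Let $v$ be a valuation of $\mathbb Q(\xi_{\lcm(4,h,n)})$ above $p$, scaled so that $v(n)=2$. Let $f:\Zz_n\to\Zz_h$ be bent, and let $\chi,\psi$ be characters of $\Zz_n$ with $\psi^p=1$. Then
$$
v\left(\frac{F_f(\chi\psi)}{F_f(\chi)}-1\right)\geq1.
$$
\end{lem}
\begin{proof}
Here $P$ is cyclic of order $e=2$, $4$ or $3$, respectively, and $v(e)=2$. Take the element $S$ of Lemma \ref{lem:partial} belonging to the restriction of $\chi$ to $M$. Represent $S$ and $S^*$ by polynomials $A(z)$ and $B(z)$ over $\Zz[\xi_w]$. Then
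\begin{equation}\label{eq:AB}
A(z)B(z)=n+(z^e-1)q(z)
\end{equation}
for some polynomial $q$ over $\Zz[\xi_w]$. We must show that $v(A(\zeta\eta)/A(\zeta)-1)\geq1$ whenever $\zeta^e=\eta^p=1$. The corresponding quotient for $B$ is the inverse of this one, so we may interchange $A$ and $B$. We therefore assume that $v(A(1))\leq1$.

In case (a), the claim follows from $v(A(-1)-A(1))\geq v(2)=2$.

In cases (b) and (c), Lemma \ref{lem:ram} shows that $v$ takes integer values on the nonzero elements of $\Zz[\xi_w]$. Also $v(\eta-1)\geq1$ and $v(\zeta-1)>0$. If $v(A(1))=0$, then $v(A(\zeta))=0$ and $v(A(\zeta\eta)-A(\zeta))\geq1$, as required.

It remains to consider $v(A(1))=v(B(1))=1$. Expand $A=\sum a_j(z-1)^j$ and $B=\sum b_j(z-1)^j$. Since $v(e)=2$ and $v\bigl(\binom e2\bigr)\geq1$, the coefficients of $z-1$ and $(z-1)^2$ in \eqref{eq:AB} give
$$
v(a_0b_1+a_1b_0)\geq2,\qquad v(a_1b_1)\geq1.
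$$
By the second inequality, $a_1$ and $b_1$ do not both have valuation $0$. By the first, it is impossible that exactly one of them does. Hence $v(a_1)\geq1$ and $v(b_1)\geq1$.

In case (c), this gives $v(A(\zeta)-A(1))\geq2$ for all $\zeta$, which proves the claim.

In case (b), work over the localisation of $\Zz[\xi_w]$ at $v$, whose maximal ideal is generated by $2$. Modulo $2$, both $A$ and $B$ are divisible by $(z-1)^2\equiv z^2-\zeta^2$. So there are polynomials $A_1,B_1$ over this ring with $A(\pm\zeta)=2A_1(\pm\zeta)$ and $B(\pm\zeta)=2B_1(\pm\zeta)$. From $4A_1(\zeta)B_1(\zeta)=n$ we get $v(A_1(\zeta))=0$. Since $v(A_1(-\zeta)-A_1(\zeta))\geq v(2)=1$, the claim follows.
\end{proof}

\begin{thm}\label{thm:sar}
Let $k$ be the size of an optimal family of perfect sequences of length $n$ over the $h$-th roots of unity.
\begin{enumerate}[(a)]
\item If $n\equiv2\pmod4$, then $k\leq1$.
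\item If $n\equiv4\pmod8$ and $4\nmid h$, then $k\leq1$.
\item If $3\,\|\,n$ and $9\nmid h$, then $k\leq n/3+1$.
\end{enumerate}
\end{thm}
\begin{proof}
Take $p$ and $v$ as in Lemma \ref{lem:near}. Put $\pi=1+i$, $2$ or $1-\xi_3$ in the three cases, so that $v(\pi)=1$. Let $\psi$ be a character of $\Zz_n$ of order $p$, and let $\mathcal T$ be a set of $n/p$ coset representatives of $\langle\psi\rangle$ in the character group.

Let $F_1,\dots,F_k$ be the Fourier transforms of the sequences, and let $F_0$ be the constant function $1$. Fix $0\leq l<j\leq k$ and put $V=F_j/F_l$. Then $V$ has constant modulus. It is also the Fourier transform of a function of constant modulus, namely a member of the family or a multiple of a cross-correlation. Hence
$$
\sum_\chi \frac{V(\chi\psi^r)}{V(\chi)}=0\qquad\text{for }0<r<p.
$$
Using $(a-b)^2/(ab)=a/b+b/a-2$, we deduce that
\begin{equation}\label{eq:sq}
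\sum_{\chi\in\mathcal T}\ \sum_{0\leq r<s<p}\frac{\bigl(V(\chi\psi^r)-V(\chi\psi^s)\bigr)^2}{V(\chi\psi^r)V(\chi\psi^s)}=-(p-1)n.
\end{equation}

Let $\mathbb F$ be the residue field of $v$. By Lemma \ref{lem:near}, we may define $x_{j,r}(\chi)\in\mathbb F$ as the residue of
$$
\frac1\pi\left(\frac{F_j(\chi\psi^r)}{F_j(\chi)}-1\right).
$$
The corresponding residue for $V$ is $d_r=x_{j,r}(\chi)-x_{l,r}(\chi)$. In $\mathbb F$ we have
$$
\sum_{r<s}(d_r-d_s)^2=p\sum_rd_r^2-\Bigl(\sum_rd_r\Bigr)^2=-\Bigl(\sum_rd_r\Bigr)^2.
$$
Put $\mathbf y_j=\bigl(\sum_rx_{j,r}(\chi)\bigr)_{\chi\in\mathcal T}\in\mathbb F^{n/p}$, so that $\mathbf y_0=\mathbf 0$. Dividing \eqref{eq:sq} by $\pi^2$ and reducing, we obtain
$$
(\mathbf y_j-\mathbf y_l)\cdot(\mathbf y_j-\mathbf y_l)=c,
$$
where $c$ is the residue of $(p-1)n/\pi^2$ and is nonzero. Thus $\mathbf y_j\cdot\mathbf y_j=c$ and $2\,\mathbf y_j\cdot\mathbf y_l=c$ for distinct $j,l\geq1$.

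If $p=2$, the last equation is impossible, so $k\leq1$. If $p=3$, the Gram matrix of $\mathbf y_1,\dots,\mathbf y_k$ is $(c/2)(I+J)$, where $J$ is the all-one matrix. Its rank is at least $k-1$ and at most $n/3$, which proves (c).
\end{proof}

In cases (a) and (b), the classical family size $p_{\min}-1=1$ therefore cannot be exceeded. In case (c), the family cannot reach the size $n-1$ attained for prime lengths, unless $n=3$.

\section{Concluding remarks}

By reducing Parseval's identity modulo a prime ideal, we determined all moduli that admit a one-variable generalised bent function, and all root-of-unity alphabets that admit a perfect sequence of a given squarefree length. We also showed that the smallest prime factor bound for codebooks holds for arbitrary bent functions at the lengths and alphabets of Theorems \ref{thm:code} and \ref{thm:sar}(a),(b).

Three cases are not settled here. For $\Zz_Q^t$ with $Q\equiv2\pmod4$ and odd $t\geq3$, Theorem \ref{thm:main}(1) gives only a necessary condition. Our bounds on the size of a bent set do not apply to the groups $\Zz_Q^2$ used in \cite{WYWZ}. Finally, we do not know whether two perfect sequences of even length can form an optimal family when $8\mid n$, or when $4\,\|\,n$ and $4\mid h$.

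\end{document}
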